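# Short Proofs of NP-hardness in Overlapping Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Barthélemy and Brucker (2001) showed that a best $L_p$-approximation ($p<\infty$) of a dissimilarity by an indexed pseudo-hierarchy, or by an indexed quasi-hierarchy, is NP-hard to find. We give a short proof of this result in its three forms: for classes, for dissimilarities, and for relations. Pseudo-hierarchies require no gadget. One chain of inequalities shows that the distance from a bipartite graph to the model decides whether the graph has a Hamiltonian path. For quasi-hierarchies, adding one vertex per edge and one further vertex to a triangle-free graph makes the optimal error equal to its vertex cover number.

**Résumé:** Nous donnons une preuve courte du théorème de Barthélemy et Brucker sur la difficulté de l'approximation par une pseudo-hiérarchie ou une quasi-hiérarchie indicée. Le premier cas se ramène à un décompte d'arêtes dans un graphe biparti, le second à la couverture par sommets d'un graphe sans triangle.

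**Keywords:** Complexity; Pyramids; Quasi-hierarchies; Strongly Robinson dissimilarities; Diamond-free graphs.

## 1. Introduction

Fitting a clustering model to a dissimilarity means finding a nearest dissimilarity of a prescribed type. For hierarchies this problem is NP-hard (Křivánek and Morávek 1986). Among models whose clusters may overlap, Křivánek (1985) treated $k$-ultrametrics and Robinson dissimilarities. Barthélemy and Brucker (2001) established NP-completeness for the two models considered here. The earlier proofs run as follows.

*Search for an indexed pseudo-hierarchy.* Barthélemy and Brucker start from the Hamiltonian path problem in a graph with $n$ vertices and $m$ edges. They expand every vertex into a clique and enlarge each clique by $2n^2+2$ vertices. Two separate arguments then show that $m-n+1$ modifications can neither break these cliques nor profit from added edges.

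*Search for an indexed quasi-hierarchy.* Here the task is to make a graph diamond-free by adding and deleting edges. Barthélemy and Brucker rely on the hardness theorem of Křivánek and Morávek (see also Section 4.2). Other proofs are due to Fellows, Guo, Komusiewicz, Niedermeier, and Uhlmann (2011) and to Sandeep and Sivadasan (2015, Theorem 3.5). The latter is the simplest we know. It passes from vertex cover in triangle-free graphs to an auxiliary vertex deletion problem, and from there to edge modification.

How much of this apparatus is needed? For pseudo-hierarchies we keep Hamiltonian paths and the bound $m-n+1$, but discard the construction and both of its supporting arguments: a bipartite graph can be used as it stands. When only deletions are allowed, such a use of Hamiltonian paths is classical (see Goldberg, Golumbic, Kaplan, and Shamir 1995). Our contribution is the count (2) below, which handles additions and deletions together.

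For quasi-hierarchies the saving over Sandeep and Sivadasan is smaller. The auxiliary problem disappears, and a vertex cover is read directly from the modified pairs. The graph we use is not new. It is the diamond case of Construction 3.1 of Gishboliner and Honest (2026), who study the deletion of noninduced subgraphs and credit the idea to earlier work such as Alon and Stav (2009). We observe that their lower bound argument (Lemma 3.5) also covers additions. For the diamond, the upper bound amounts to listing triangles.

Section 2 sets out the models, Section 3 proves the two main theorems, and Section 4 gives an extension and some comments. Terminology on NP-completeness follows Garey and Johnson (1979). The only hardness results assumed are those of Karp (1972) for directed Hamiltonian circuit and vertex cover.

## 2. The Models

### 2.1 Class Models

Let $X$ be a finite set. A *clustering system* is a family $\mathcal K$ of nonempty subsets of $X$ that contains $X$ and the singletons and is closed under nonempty intersection. It is a *pseudo-hierarchy* if its members are intervals of some linear order on $X$. It is a *quasi-hierarchy* if $A\cap B\cap C\in\{A\cap B,A\cap C,B\cap C\}$ for all $A,B,C\in\mathcal K$.

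An *index* is an integer-valued function $f$ on $\mathcal K$ that vanishes on singletons and increases strictly with inclusion. We write $\delta[\mathcal K,f](x,y)$ for the least index of a member of $\mathcal K$ containing $x$ and $y$.

### 2.2 Distance Models

A *dissimilarity* is a symmetric function on $X\times X$ that vanishes on the diagonal. As in Barthélemy and Brucker (2001), its values are nonnegative integers. It is *proper* if it vanishes nowhere else.

A proper dissimilarity $\delta$ is *strongly Robinson* if $X$ has a linear order such that:

- (R1) for $x<y<z$, $\max\{\delta(x,y),\delta(y,z)\}\le\delta(x,z)$;
- (R2) for $x<y<z<t$, $\delta(x,z)=\delta(y,z)$ implies $\delta(x,t)=\delta(y,t)$;
- (R3) for $x<y<z<t$, $\delta(y,t)=\delta(y,z)$ implies $\delta(x,t)=\delta(x,z)$.

A proper dissimilarity $\delta$ is a *quasi-ultrametric* if all $x,y,z,t$ satisfy the four-point inequality (Bandelt 1992; Diatta and Fichet 1994):

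$$\max\{\delta(z,x),\delta(z,y)\}\le\delta(x,y)\ \Rightarrow\ \delta(z,t)\le\max\{\delta(t,x),\delta(t,y),\delta(x,y)\}.\tag{Q}$$

The following classical correspondence serves only to restate our results in terms of classes.

**Theorem 1** (Durand and Fichet 1988; Diatta and Fichet 1994). *The dissimilarities $\delta[\mathcal K,f]$ of indexed pseudo-hierarchies are exactly the strongly Robinson dissimilarities. Those of indexed quasi-hierarchies are exactly the quasi-ultrametrics.*

### 2.3 Graph Models

We identify reflexive symmetric relations on $X$ with simple graphs on $X$. The edges of the graph $G_\delta$ are the pairs $xy$ with $\delta(x,y)=1$. In the other direction, a graph $G$ gives the dissimilarity $d^G$, equal to 1 on edges and to 2 on the other pairs of distinct vertices.

A *diamond* is a graph with four vertices and five edges, that is, two triangles sharing an edge. A graph is *diamond-free* if it has no induced diamond. A graph is *strongly Robinson* if its maximal cliques can be listed so that consecutive ones share at most one vertex and nonconsecutive ones are disjoint. Such a list is called a *clique chaining*. A path is an example.

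The next lemma is the part of Lemmas 1–3 of Barthélemy and Brucker (2001) that we need. We prove it from the definitions.

**Lemma 1.**

(i) *If $\delta$ is strongly Robinson, so is $G_\delta$. If $P$ is a path, $d^P$ is strongly Robinson.*

(ii) *If $\delta$ is a quasi-ultrametric, $G_\delta$ is diamond-free. If $H$ is diamond-free, $d^H$ is a quasi-ultrametric.*

*Proof:* (i) By (R1), $\delta(x,z)=1$ makes the whole interval $[x,z]$ a clique of $G_\delta$. The maximal cliques are therefore intervals $[a_i,b_i]$, which we number so that both $a_i$ and $b_i$ increase strictly. If $a_{i+1}<b_i$, then (R2) applied to $a_i<a_{i+1}<b_i<b_{i+1}$ gives $\delta(a_i,b_{i+1})=1$, contrary to maximality. Hence $b_i\le a_{i+1}$ for all $i$, and the list is a clique chaining.

For $d^P$, order the vertices along $P$. Then (R1) is clear, and all values in the conclusions of (R2) and (R3) equal 2.

(ii) An induced diamond of $G_\delta$ on $\{x,y,z,t\}$ with missing edge $zt$ violates (Q). Conversely, suppose that $d^H$ violates (Q). Then $x\ne y$, since otherwise $z=x$ and the conclusion holds. So $d^H(z,t)=2$, and the other five values in (Q) are at most 1. It follows that the four points are distinct and induce a diamond in $H$. □

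## 3. The NP-completeness of the Two Approximation Problems

### 3.1 Preliminary Remark

Fix an integer $p\ge1$. Set $\|d-\delta\|_p^p=\sum|d(x,y)-\delta(x,y)|^p$, the sum being over unordered pairs. For graphs $G$ and $H$ on $X$, call a pair *modified* if it is an edge of exactly one of them, and let $\Delta(G,H)$ be the number of modified pairs. (Counting ordered pairs, as one may for relations, just doubles $\Delta$.)

Distinct integers differ by at least 1. Hence, for every dissimilarity $\delta$ and every graph $H$,

$$\Delta(G,G_\delta)\le\|d^G-\delta\|_p^p,\qquad \Delta(G,H)=\|d^G-d^H\|_p^p.\tag{1}$$

### 3.2 Problems and Basic Reductions

We keep the problem names of Barthélemy and Brucker.

NAMES: *Robbin*; *2-Zahn*.
INSTANCE: A graph $G$ on $X$ and an integer $q$.
QUESTION: Is $\Delta(G,H)\le q$ for some graph $H$ on $X$ that is strongly Robinson (*Robbin*), or diamond-free (*2-Zahn*)?

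NAMES: $[Rob]_p$; $[QU]_p$; $[PH]_p$; $[QH]_p$.
INSTANCE: A dissimilarity $d$ on $X$ and an integer $q$.
QUESTION: Is $\|d-\delta\|_p^p\le q$ for some $\delta$ that is, respectively, strongly Robinson, a quasi-ultrametric, the dissimilarity of an indexed pseudo-hierarchy, or that of an indexed quasi-hierarchy?

By Theorem 1, $[PH]_p$ is the same decision problem as $[Rob]_p$, and $[QH]_p$ is the same as $[QU]_p$. All six problems are in NP. Indeed, a solution $\delta$ satisfies $\delta\le d+q$, so it has polynomial size, and the linear order or the clique chaining can be included in the certificate.

We start from two standard problems, recalling the short arguments for their hardness. Let $\tau(G)$ be the least size of a *vertex cover* of $G$, that is, a set of vertices meeting every edge.

**Lemma 2** (Krishnamoorthy 1975; Poljak 1974). *It is NP-hard to decide* (i) *whether a bipartite graph has a Hamiltonian path, and* (ii) *whether $\tau(G)\le q$, given a triangle-free graph $G$ and an integer $q$.*

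*Proof:* (i) Given a digraph, replace each vertex $v$ by a path $v_1v_2v_3v_4$ and each arc $(u,v)$ by the edge $u_4v_1$. Delete the edge $s_2s_3$ for one vertex $s$. The parity of the subscripts gives a bipartition. A Hamiltonian path must have ends $s_3$ and $s_2$, and must therefore contain $v_1v_2v_3v_4$ for each $v\ne s$. These paths thus correspond to the Hamiltonian circuits of the digraph.

(ii) Replacing an edge $uv$ by a path $uabv$ raises $\tau$ by exactly 1. Indeed, an old cover extends by one of $a,b$. A new cover contains at least one of $a,b$, and contains both if it misses $u$ and $v$, in which case we replace the two by $u$. Subdividing every edge in this way leaves no triangle. □

### 3.3 Strongly Robinson Approximation

**Theorem 2.** *The problems Robbin, $[Rob]_p$, and $[PH]_p$ are NP-complete, even when the input is a bipartite graph $G$ or its dissimilarity $d^G$.*

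*Proof:* Let $G$ be bipartite, with $n\ge2$ vertices and $m$ edges, and set $q=m-n+1$. If $G$ has a Hamiltonian path $P$, then $\Delta(G,P)=q$. So $P$ solves the instance $(G,q)$ of *Robbin*, and by Lemma 1 and (1), $d^P$ solves the instance $(d^G,q)$ of $[Rob]_p$. For the same reasons, any solution $\delta$ of the second instance yields a solution $G_\delta$ of the first. By Lemma 2, it remains to find a Hamiltonian path of $G$, given a strongly Robinson graph $H$ with $\Delta(G,H)\le q$.

Take a clique chaining of $H$ and discard its one-vertex cliques, leaving $C_1,\dots,C_r$. Let $C_i$ have $c_i\ge2$ vertices and contain $e_i$ edges of $G$. We use three facts.

- Each edge of $H$ lies in exactly one $C_i$. So passing from $G$ to $H$ deletes $m-\sum e_i$ edges and adds $\sum\left(\binom{c_i}{2}-e_i\right)$ edges.
- Since $G$ is bipartite, $e_i\le c_i^2/4$.
- Each $C_i$ contains at most one vertex of the preceding cliques, so $\sum(c_i-1)\le n-1$.

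Together they give

$$n-1\le m-\Delta(G,H)=\sum_{i=1}^r\left(2e_i-\binom{c_i}{2}\right)\le\sum_{i=1}^r\frac{c_i}{2}\le\sum_{i=1}^r(c_i-1)\le n-1.\tag{2}$$

Equality holds throughout, so $c_i=2$ and $e_i=1$ for every $i$, and $r=n-1$. Thus $C_1,\dots,C_{n-1}$ are edges of $G$. Nonconsecutive ones are disjoint. Consecutive ones meet, since otherwise the union would have more than $n$ vertices. These edges form a Hamiltonian path. □

### 3.4 Quasi-ultrametric Approximation

**Theorem 3.** *The problems 2-Zahn, $[QU]_p$, and $[QH]_p$ are NP-complete.*

*Proof:* By Lemma 1 and (1), the map $(G,q)\mapsto(d^G,q)$ reduces *2-Zahn* to $[QU]_p$. So it suffices to treat *2-Zahn*.

Let $G=(V,E)$ be triangle-free. Form $G^+$ by adding a vertex $\omega$ adjacent to all of $V$ and, for each edge $e=uv$, a vertex $w_e$ adjacent to $u$ and $v$ only. Each set $D_e=\{\omega,u,v,w_e\}$ induces a diamond in $G^+$. By Lemma 2, it is enough to prove that

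$$\min\{\Delta(G^+,H): H\text{ diamond-free}\}=\tau(G).\tag{3}$$

Given a vertex cover $S$ of $G$, delete from $G^+$ the $|S|$ edges $\omega v$ with $v\in S$. No triangle through $\omega$ survives, and $G$ has no triangle. The remaining triangles are therefore the sets $D_e\setminus\{\omega\}$. No two of these share an edge, so the resulting graph is diamond-free.

Conversely, let $H$ be diamond-free. From each modified pair choose a member other than $\omega$; if it is some $w_e$, replace it by an end of $e$. This selects at most $\Delta(G^+,H)$ vertices of $V$. Each $D_e$ contains a modified pair, and the vertex selected for that pair is an end of $e$. So the selected vertices form a vertex cover. □

## 4. Related Problems

### 4.1 Larger Overlaps

Fix $k\ge2$, and let $F_k$ be the complete graph on $k+2$ vertices with one edge removed. The problem *$k$-Zahn* is *2-Zahn* with $F_k$ in place of the diamond.

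Two distance models go with it. In both definitions, $A$ ranges over the $k$-element subsets of $X$, the points $z,t$ range over $X$, and $\operatorname{diam}$ denotes the largest value of $\delta$ on a set.

- A *$k$-ultrametric* (Jardine and Sibson 1971) satisfies $\delta(z,t)\le\max\{\delta(x,y):x\in A\cup\{z,t\},\ y\in A\}$.
- The *$(k+2)$-point inequality* (Bertrand and Janowitz 1999) requires $\delta(z,t)\le\operatorname{diam}(A\cup\{t\})$ whenever $\max_{x\in A}\delta(z,x)\le\operatorname{diam}(A)$.

Barthélemy and Brucker reach the following result by induction on $k$. The proof of Theorem 3 gives it directly.

**Proposition 1.** *The problem $k$-Zahn is NP-complete. So are the problems of $L_p$-approximation by a proper $k$-ultrametric and by a proper dissimilarity satisfying the $(k+2)$-point inequality.*

*Proof:* Membership in NP follows as before. An induced $F_k$ in $G_\delta$ with missing edge $zt$ violates both conditions. Conversely, if $d^H$ violates either condition, then $d^H(z,t)=2$ and all values between $A\cup\{z,t\}$ and $A$ are at most 1. So $A\cup\{z,t\}$ induces $F_k$ in $H$. By (1), it therefore suffices to treat *$k$-Zahn*.

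In $G^+$, replace each $w_e$ by a clique $W_e$ of $k-1$ vertices. Join all of them to both ends $u,v$ of $e$, and all but one of them to $\omega$. Now $D_e=\{\omega,u,v\}\cup W_e$ induces $F_k$, and the lower bound in (3) follows as before.

For the upper bound, delete the edges from $\omega$ to a vertex cover. Then $V\cup\{\omega\}$ contains no triangle. A clique of size $k+1$ must therefore meet some $W_e$, and so lies in $D_e$. Since $\omega$ now has at most $k-1$ neighbors in $D_e$, this clique is $D_e\setminus\{\omega\}$. Two such cliques share at most one vertex, whereas $F_k$ contains two cliques of size $k+1$ sharing $k$ vertices. □

### 4.2 The Reduction from Zahn's Problem

There is a further reason to avoid the original route to Theorem 3. That route uses the case $k=1$ of Lemma 4 of Barthélemy and Brucker (2001), which starts from approximation by an equivalence relation. The construction keeps the input graph and places each vertex $x_i$ in a new clique $Cl_i$, all these cliques sharing one vertex $\omega$.

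As printed, it does not preserve positive instances when $k=1$. Take a single edge $x_1x_2$ and $q=0$. The input is already an equivalence relation. However, $\omega$, $x_1$, $x_2$, and any third vertex of $Cl_1$ induce a diamond in the output. The statement of their theorem is unaffected, as Section 3.4 shows.

### 4.3 Scope of the Method

The exponent enters the reductions only through (1), so NP-hardness holds for every real $p$ with $1\le p<\infty$. Like the original proofs, ours use the integrality of $\delta$ and give no information for $p=\infty$. We have not revisited the linear, circular, and fixed-height variants that Barthélemy and Brucker discuss after their main theorems.
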